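# CLIMB: An Optimal Method for Stochastic Games on General State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random grids solve dynamic programs on large or continuous state spaces at a cost governed by a bound $K$ on the transition densities. Their published guarantees require on the order of $\varepsilon^{-4}$ density evaluations for accuracy $\varepsilon$. We determine the complexity of this problem for discounted zero-sum stochastic games. With $A$ joint actions and effective horizon $H\gtrsim\log K$, and for $\varepsilon$ below a constant, it is
$$\widetilde\Theta\big(AK^2H^4/\varepsilon^2\big).$$
The upper bound is attained by CLIMB, a clipped multilevel Bellman iteration. It returns values and strategies and needs no smoothness or dimension assumption. The lower bound holds for all adaptive randomized algorithms. It shows that the rate $H^3/\varepsilon^2$, which is optimal per state and action in finite games, is unattainable without a dependence on the number of states. Both bounds also hold for robust Markov decision processes.

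## 1 Introduction

Stochastic games [1] model sequential decisions against an opponent. They include Markov decision processes (MDPs) and are closely tied to robust control. Their value solves a nonlinear integral equation, and in high dimension deterministic methods need exponentially many evaluations of the model, even with one player [2].

Rust [3] showed that a random grid avoids this cost when the transition densities are bounded and regular. The grid needs about $\varepsilon^{-2}$ points, and every pair of points is compared, so the cost grows as $\varepsilon^{-4}$. Later mesh methods have the same exponent [4]. Methods based only on simulation have exponents that grow with the horizon [5, 6]. For finite state spaces the picture is much sharper: $H^3/\varepsilon^2$ samples per state and action are necessary and sufficient, for one player and for two [7, 8, 9]. This leaves open the cost of solving a game on a general state space, and in particular whether the finite-state rate carries over.

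We answer both questions. The cost is $AK^2H^4/\varepsilon^2$ up to logarithms, with matching bounds in all four parameters. The additional factor $H$ comes from threats. A risky action can determine the value of a state without being played in equilibrium, so its variance is not controlled by the variance of the equilibrium payoff. Our algorithm matches the bound by assigning different precisions to different states, actions and iterations.

Sect. 2 describes the problem and earlier approaches. Sect. 3 presents the algorithm and Sect. 4 states the results. The appendices contain the proofs and a longer comparison with previous work.

## 2 Accuracy and Computational Trade-offs in Randomized Dynamic Programming

Let $(X,\mu)$ be a probability space of states. A maximizer and a minimizer choose a joint action $a=(a_1,a_2)$ from a finite product set of size $A$. The maximizer receives $r(x,a)\in[-1,1]$, and the next state has density
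$$0\le p(y\mid x,a)\le K$$
with respect to $\mu$. All functions are measurable. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Write $Pf(x,a)=\int f(y)\,p(y\mid x,a)\,d\mu(y)$. The value $V^*$ is the unique bounded solution of
$$V^*=\Phi(r+\gamma PV^*),\tag{1}$$
where $\Phi$, applied at each state, returns the value of a matrix game. For a stationary strategy $\nu$ of the minimizer, $V^\nu\ge V^*$ denotes the payoff of a best response to $\nu$.

A *query* is one draw from $\mu$ or one evaluation of $r$ or $p$. We ask how many queries are needed to find $V^*$ at a given state within $\varepsilon$.

**Random grids.** Draw $n$ states, replace $P$ by a weighted average over them, and solve the finite problem [3, 4, 10].

*Computations.* Forming the finite problem takes $An^2$ queries.

*Accuracy.* The error decays as $n^{-1/2}$, which gives the exponent $\varepsilon^{-4}$. The constants depend on $K$, which can be very large in high dimension [11]. The dependence on $K$ is therefore an essential part of the question.

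**Simulation trees.** Given a simulator, one can sample successors recursively [5], possibly with multilevel corrections [6, 12].

*Computations.* Successors are not shared between states, so the cost is exponential in the depth of the recursion.

*Accuracy.* No density bound is needed, but the required depth grows with $H$.

**Finite state spaces.** With $S$ states, one can sample every row of $P$.

*Computations.* The cost is proportional to $SA$, which rules out continuous spaces.

*Accuracy.* The conditional variances of $V^*$ along an equilibrium trajectory sum to $O(H^2)$. As a result, $\widetilde O(H^3/\varepsilon^2)$ samples per row suffice [7, 8, 9].

## 3 CLIMB

**Preliminaries: grid estimates.** Let $\Lambda$ be the logarithmic parameter fixed below. For a function $f$ and $t\ge1$, the *grid estimate* $\widehat P_tf$ is built by drawing $n=\lceil\Lambda Kt^2\rceil$ fresh states $z_i\sim\mu$ and storing the values $f(z_i)$. It is the function
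$$\widehat P_tf(x,a)=\frac{\sum_i p(z_i\mid x,a)f(z_i)}{\sum_i p(z_i\mid x,a)},\qquad 0/0:=0.$$
Once built, it can be evaluated anywhere with $n$ queries, however expensive $f$ was. We write $\operatorname{clip}(v;[v_1,v_2])$ for the point of $[v_1,v_2]$ nearest to $v$.

**Basic scheme.** Let $\varepsilon_j=2^{-j}H$, and suppose $V_j$ is within $\varepsilon_j$ of $V^*$. The correction $W=V^*-V_j$ solves
$$W=\Phi(r+\gamma PV_j+\gamma PW)-V_j.$$
To halve the error it suffices to compute $PW$ within about $\varepsilon_j/H$. A grid of $\widetilde O(KH^2)$ states does this, whatever $\varepsilon_j$ is. However, each of these states needs an estimate of $PV_j$, which takes about $AKH^3/\varepsilon_j^2$ queries. The total is too large by a factor $H$.

**CLIMB.** We build estimates of $PV_j$ at several levels $l$, with cost proportional to $2^{-l}$. We clip them so that consecutive levels are uniformly close. The correction is then computed in small steps, and its level $l$ part is resampled only every $2^l$ steps. Few states ever need an expensive estimate.

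Given $\varepsilon,\delta\in(0,1]$, let $T=2^\ell$ be the smallest power of two with $T\ge2^{14}H$. Set
$$J=\Big\lceil\log_2\frac H\varepsilon\Big\rceil,\qquad \zeta=\frac1{8(\ell+J+1)},\qquad \iota=C\log\frac{AKH}{\varepsilon\delta},\qquad \Lambda=\frac{9\iota}{\zeta^2},$$
where $C$ is a large absolute constant. Constants are not optimized.

> **Algorithm 1.** Set $V_0=0$. For $j=0,\dots,J$, run the following stage. Let $\eta=4\varepsilon_j/T$, and let $b$ be the largest $i\le j$ with $\varepsilon_i^2\ge H$.
>
> **1. Estimate.** For $l=0,\dots,\ell$, let $\alpha_l=2^{l/2}\eta$ and build
> $$g_l=\widehat P_{\varepsilon_b/\alpha_l}V_b+\sum_{i=b+1}^{j}\widehat P_{\varepsilon_i/\alpha_l}(V_i-V_{i-1}).$$
>
> **2. Clip.** Let $\bar g_\ell=g_\ell$ and, for $l=\ell-1,\dots,0$,
> $$\bar g_l=\operatorname{clip}\big(g_l;[\bar g_{l+1}-3\cdot2^l\eta,\ \bar g_{l+1}+3\cdot2^l\eta]\big).$$
>
> **3. Correct.** Let $W^l_0=2\varepsilon_j$ for $0\le l\le\ell$, and write $k_l=2^l\lfloor k/2^l\rfloor$. For $k=0,\dots,T-1$, define
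> $$G_k=2\varepsilon_j+\sum_{l=0}^{\ell-1}\widehat P_{2^l}\big(W^l_{k_l}-W^{l+1}_{k_{l+1}}\big),$$
> $$W^l_{k+1}=\operatorname{clip}\big(\Phi(r+\gamma\bar g_l+\gamma G_k)-V_j;\ [W^l_k-\eta,\ W^l_k]\big).$$
> The $l$-th summand of $G_k$ is built when $k=k_l$ and reused until $k_l$ changes.
>
> **4. Compress.** Let $V_{j+1}=\Phi\big(r+\gamma g_\ell+\gamma\widehat P_1W^0_{T-1}\big)$. Let $\nu_{j+1}(x)$ be an optimal mixed action of the minimizer, chosen by a fixed measurable rule, in the matrix $(r+\gamma\bar g_0+\gamma G_{T-1})(x,\cdot)$.
>
> **Output:** $\widehat V=V_{J+1}$ and $\widehat\nu=\nu_{J+1}$.

*Computations.* Only the grids and their values are stored. Every other function is evaluated on demand. To evaluate it at $x$, we evaluate the relevant grid estimates at $(x,\cdot)$ and apply the formulas above at that one state.

## 4 Theoretical Analysis

We first show that each stage halves the error when its grid estimates are accurate. We then bound the total cost and show that it cannot be improved. Throughout, $\|\cdot\|$ is the supremum norm, and $\widetilde O$ hides powers of $\log(AKH/(\varepsilon\delta))$.

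### 4.1 Main result

Let $\sigma_f^2=P(f^2)-(Pf)^2$. Call a grid estimate *accurate* if, at every $(x,a)$,
$$|\widehat P_tf-Pf|\le\zeta\Big(\frac{\sigma_f}{t}+\frac{\|f\|}{t^2}\Big).\tag{2}$$

**Theorem 1.** *Suppose $\|V_i-V^*\|\le\varepsilon_i$ for all $i\le j$, and all grid estimates of stage $j$ are accurate. Then $\|V_{j+1}-V^*\|\le\varepsilon_{j+1}$. If $\varepsilon_j\le1$, then also $V^{\nu_{j+1}}\le V^*+\varepsilon_j/4$.*

On an arbitrary state space, (2) need not hold everywhere. It holds with high probability at the states the algorithm visits, and this is enough.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1]$. Algorithm 1 makes $\widetilde O(AK^2H^4/\varepsilon^2)$ queries and stores $\widetilde O(KH^3/\varepsilon^2)$ states. For every $x_0\in X$, with probability at least $1-\delta$,*
$$|\widehat V(x_0)-V^*(x_0)|\le\varepsilon\qquad\text{and}\qquad V^{\widehat\nu}(x_0)\le V^*(x_0)+\varepsilon.$$
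*Afterwards, evaluating $\widehat V$ at a state takes $\widetilde O(AKH^2/\varepsilon^2)$ queries, and evaluating $\widehat\nu$ takes $\widetilde O(AKH^3/\varepsilon^2)$.*

Exchanging the players and negating the rewards gives a strategy for the maximizer. The same bounds hold for running time if an evaluation of $\Phi$ is charged $O(A)$. For a general matrix game that evaluation is a small linear program, which takes longer but makes no queries.

| Method | Access | Queries |
|---|---|---|
| Sparse sampling [5] | simulator | exponential in $H$ |
| Nonlinear multilevel Monte Carlo [6] | simulator | $\varepsilon^{-c}$, with $c$ depending on $H$ |
| Random multigrid [3] | densities | $\mathrm{poly}(H)\,\varepsilon^{-4}$ |
| Weighted mesh, finite horizon [4] | densities | $H^9\varepsilon^{-4}$ |
| **CLIMB** (Thm. 2) | densities | $AK^2H^4\varepsilon^{-2}$ |
| **Lower bound** (Thm. 3) | densities | $AK^2H^4\varepsilon^{-2}$ |

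*Table 1. Cost of accuracy $\varepsilon$, up to logarithms. The first four rows were stated for one player, and their dependence on other parameters is omitted.*

### 4.2 Lower bounds and robust control

In this subsection $A\ge4$, $K\ge12$, $H\ge\max\{18,2\log_2K\}$ and $\varepsilon\le1/9$. An algorithm *solves* a class of instances if, on each of them, it returns $V^*(x_0)$ within $\varepsilon$ with probability at least $3/4$. It may be randomized, may query $p$ adaptively at arbitrary arguments, and may know $X$, $\mu$ and $r$ in advance.

**Theorem 3.** *Solving all games with at most $A$ joint actions and densities bounded by $K$ requires $\Omega(AK^2H^4/\varepsilon^2)$ queries in the worst case. This holds even if the minimizer has two actions and every matrix $(r+\gamma PV^*)(x,\cdot)$ has a pure saddle point. If calls to a simulator are also allowed as queries, $\Omega(AKH^4/\varepsilon^2)$ are still required.*

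The proofs use only two properties of $\Phi$, listed in Appendix A. Both hold for $\Phi(Q)=\max_{a_1}\min_{a_2}Q(a_1,a_2)$, which agrees with the game value when there is a pure saddle point. This choice describes a robust MDP in which nature picks one of finitely many models for each state and action [13]. Theorems 2 and 3 therefore determine the complexity of that problem too, already with two candidate models.

For ordinary MDPs, CLIMB is still optimal in $A$, $K$ and $\varepsilon$.

**Theorem 4.** *Solving all MDPs with $A$ actions and densities bounded by $K$ requires $\Omega(AK^2H^3/\varepsilon^2)$ queries in the worst case.*

We do not claim that CLIMB is optimal in $H$ for one player. The construction behind Theorem 3 needs both players to act at the same state.

## Appendix A. Definitions and Notation

An *aggregator* is a family of maps $\Phi_x:\mathbb R^A\to\mathbb R$ that are nondecreasing in each coordinate and satisfy
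$$\Phi_x(sQ+c)=s\,\Phi_x(Q)+c\qquad(s\ge0,\ c\in\mathbb R).$$
Aggregators are 1-Lipschitz in the supremum norm. The value of a matrix game is an aggregator, and so is the mirror image $Q\mapsto-\Phi_x(-Q)$ of any aggregator. Another example is
$$\Phi^\nu_x(Q)=\max_{a_1}\sum_{a_2}\nu(a_2\mid x)\,Q(a_1,a_2),$$
and $V^\nu$ solves (1) with $\Phi^\nu$ in place of $\Phi$.

For any aggregator and bounded reward $\tilde r$, the operator $\widetilde{\mathcal T}f=\Phi(\tilde r+\gamma Pf)$ is a monotone $\gamma$-contraction. Its fixed point $\widetilde V$ satisfies the comparison principle
$$f\ge\widetilde{\mathcal T}f-c\quad\Longrightarrow\quad\widetilde V\le f+cH\tag{3}$$
for every constant $c$. Indeed, the iterates of $\widetilde{\mathcal T}$ started at $f+cH$ decrease to $\widetilde V$.

Write $u_f=1+\sigma_f^2/H$ and $u=u_{V^*}$. Since $\|V^*\|\le H$, we have $1\le u\le2H$. In every stage,
$$\eta\le2^{-12},\qquad \eta H\le2^{-12}\varepsilon_j,\qquad \alpha_l\le\varepsilon_j/\sqrt H.\tag{4}$$
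In particular, every grid has $t\ge1$. Since $\sigma_f\le\|f\|$, an accurate estimate satisfies
$$\|\widehat P_tf-Pf\|\le2\zeta\|f\|/t.\tag{5}$$

## Appendix B. Analytic Results

The first lemma shows that an action tolerates a reward error proportional to $u_f$. Actions of high variance can thus be estimated coarsely.

**Lemma 1.** *Let $\Phi$ be an aggregator, $\|f\|\le2H$ and $0\le\theta\le1/24$. Suppose*
$$f\ge\Phi(r-\theta u_f+\gamma Pf).$$
*Then, for every bounded $\tilde r\le r+\theta u_f$, the corresponding fixed point satisfies $\widetilde V\le f+27\theta H$.*

*Proof.* Let $\lambda=6\theta/H$, $c=27\theta H$ and $F=f+c-\lambda f^2$. Fix $x$, and put $v=f(x)$ and $s=1-2\lambda v$. Then $|1-s|\le24\theta\le1$.

Since $P(f^2)\ge2vPf-v^2+\sigma_f^2$, for every action at $x$ we have
$$PF\le sPf+c+\lambda v^2-\lambda\sigma_f^2.$$
Therefore
$$\tilde r+\gamma PF\le s(r-\theta u_f+\gamma Pf)+\big[(1-s)r+(1+s)\theta u_f-\gamma\lambda\sigma_f^2\big]+\gamma(c+\lambda v^2).$$
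Because $\gamma\lambda\ge3\theta/H$, the bracket is at most $24\theta+3\theta=(1-\gamma)c$. Applying $\Phi_x$ and the hypothesis gives
$$\widetilde{\mathcal T}F(x)\le sv+c+\lambda v^2=F(x).$$
By (3), $\widetilde V\le F\le f+c$. ∎

The next two lemmas assume the hypotheses of Theorem 1.

**Lemma 2.** *Pointwise, $|g_l-PV_j|\le\eta\sqrt{2^lu}$ for all $l$, and $|\bar g_0-PV_j|\le8\eta u$.*

*Proof.* As $\varepsilon_b\ge\sqrt H$, we have $\sigma_{V_b}\le\sigma_{V^*}+\varepsilon_b\le2\varepsilon_b\sqrt u$. Also $\|V_b\|\le2H$, and (4) gives $H\alpha_l\le\sqrt H\varepsilon_j\le\varepsilon_b^2$. By (2), the first term of $g_l$ has error at most
$$\zeta\big(2\alpha_l\sqrt u+2H\alpha_l^2/\varepsilon_b^2\big)\le4\zeta\alpha_l\sqrt u.$$
Since $\|V_i-V_{i-1}\|\le3\varepsilon_i$, each other term has error at most $6\zeta\alpha_l$ by (5). The first claim follows from $6(J+1)\zeta\le1$.

Fix $(x,a)$, and let $l^*$ be the least $l\ge0$ with $2^l\ge u(x,a)$. Then $l^*\le\ell$ and $2^{l^*}\le2u$. For $l\ge l^*$ the first claim gives $|g_l-PV_j|\le2^l\eta$. Hence $|g_l-g_{l+1}|\le3\cdot2^l\eta$ for $l^*\le l<\ell$, and downward induction gives $\bar g_{l^*}=g_{l^*}$.

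The remaining levels move the estimate by at most $3\eta\sum_{l<l^*}2^l$. The total error is therefore at most $4\cdot2^{l^*}\eta\le8\eta u$. ∎

**Lemma 3.** *For $0\le k<T$, we have $\|G_k-PW^0_k\|\le\eta$.*

*Proof.* A clipped value is the median of three numbers, so it is 1-Lipschitz in them for the maximum norm. By construction, $\|\bar g_l-\bar g_{l+1}\|\le3\cdot2^l\eta$. All levels use the same $G_k$, so induction on $k$ gives
$$\|W^l_k-W^{l+1}_k\|\le3\cdot2^l\eta.$$
Each step moves an iterate by at most $\eta$, and $0\le k_l-k_{l+1}\le2^l$. Thus
$$\|W^l_{k_l}-W^{l+1}_{k_{l+1}}\|\le4\cdot2^l\eta.$$
As $k_0=k$ and $k_\ell=0$, these differences sum to $W^0_k-2\varepsilon_j$. By (5), each of their grid estimates has error at most $8\zeta\eta$. Finally, $8\ell\zeta\le1$. ∎

## Appendix C. Probabilistic Estimates

**Lemma 4.** *For a fixed bounded $f$, fixed $(x,a)$ and $t\ge1$, inequality (2) fails with probability at most $3e^{-\iota}$.*

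*Proof.* The weights $w_i=p(z_i\mid x,a)$ lie in $[0,K]$ and have mean 1. By Chernoff's bound, their average is below $1/2$ with probability at most $e^{-n/(8K)}\le e^{-\iota}$.

The variables $w_i(f(z_i)-Pf(x,a))$ are centered, are bounded by $2K\|f\|$, and have variance at most $K\sigma_f^2$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$ their average has absolute value at most
$$\sigma_f\sqrt{\frac{2K\iota}{n}}+\frac{4K\|f\|\iota}{3n}.$$
Divide by the average weight and use $K\iota/n\le\zeta^2/(9t^2)$. ∎

For the lower bounds we hide information in *blocks*. A block has a hidden position, uniform in $[d]=\{1,\dots,d\}$ with $d$ even, and a hidden sign. Positions are independent of each other and of all signs.

A *probe* names a block and a position. It reveals whether the position is correct. If it is, the probe is a *hit* and also reveals the sign. Without loss of generality, no probe is repeated and no block is probed after its hit.

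**Lemma 5.** *An algorithm making at most $q$ probes has at most $4q/d$ hits in expectation.*

*Proof.* Given the past, the position of a block not yet hit is uniform among its unprobed positions. So each of the first $d/2$ probes of a block hits with probability at most $2/d$. At most $2q/d$ blocks receive further probes, and each of them yields at most one hit. ∎

We also use that, for $0\le\beta\le1/2$, the Kullback–Leibler divergence between random signs of means $-\beta$ and $\beta$ is
$$\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2.\tag{6}$$

## Appendix D. Proof of Main Results

### D.1 Proof of Theorem 1

*A perturbed game.* Let $\tilde r=r+\gamma(\bar g_0-PV_j)$, with operator $\widetilde{\mathcal T}$ and fixed point $\widetilde V$. By Lemma 2, $|\tilde r-r|\le8\eta u$. Apply Lemma 1 with $f=V^*$ and $\theta=8\eta$. Apply it again to the mirror aggregator, with $-V^*$, $-r$ and $-\tilde r$. Together these give
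$$\|\widetilde V-V^*\|\le216\eta H.\tag{7}$$
Put $U_k=V_j+W^0_k$ and $Q_k=r+\gamma\bar g_0+\gamma G_k$. Lemma 3 and the update rule give
$$\|Q_k-\tilde r-\gamma PU_k\|\le\eta,\qquad U_{k+1}=\operatorname{clip}\big(\Phi(Q_k);[U_k-\eta,U_k]\big).\tag{8}$$
The iteration starts from $V^*+\varepsilon_j\le U_0\le V^*+3\varepsilon_j$.

*Upper bound on the iterates.* Let $d_k=\max\{2\eta H,\ \sup_x(U_k-\widetilde V)(x)\}$. By (8),
$$U_{k+1}-\widetilde V\le\max\{d_k-\eta,\ \gamma d_k+\eta\}=d_k-\eta.$$
Hence $d_{k+1}\le\max\{2\eta H,d_k-\eta\}$. By (4) and (7), $d_0\le3\varepsilon_j+216\eta H\le(T-1)\eta$. So $U:=U_{T-1}$ satisfies
$$U\le\widetilde V+2\eta H\le V^*+218\eta H<U_0.$$

*Lower bound on the iterates.* Since $U<U_0$, every $x$ has a last index $k\le T-2$ with $U_{k+1}(x)<U_k(x)$. At that step the upper end of the clipping interval is inactive. Using $U_k\ge U$,
$$U(x)=U_{k+1}(x)\ge\Phi(Q_k)(x)\ge\widetilde{\mathcal T}U_k(x)-\eta\ge\widetilde{\mathcal T}U(x)-\eta.\tag{9}$$
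By (3), $U\ge\widetilde V-\eta H$. Combining the two bounds,
$$\|U-V^*\|\le218\eta H\le\varepsilon_j/16.\tag{10}$$

*Compression.* Lemma 2 gives $\|g_\ell-PV_j\|\le\eta\sqrt{2TH}\le\varepsilon_j/16$. Since $\|W^0_{T-1}\|\le2\varepsilon_j$, (5) bounds the error of $\widehat P_1W^0_{T-1}$ by $4\zeta\varepsilon_j\le\varepsilon_j/16$. With (1) and (10), this yields $\|V_{j+1}-V^*\|\le3\varepsilon_j/16\le\varepsilon_{j+1}$.

*The strategy.* Let $\varepsilon_j\le1$ and $\nu=\nu_{j+1}$. By definition, $\Phi^\nu(Q_{T-1})=\Phi(Q_{T-1})$. By (8) and (9),
$$\Phi^\nu(\tilde r+\gamma PU)\le\Phi(Q_{T-1})+\eta\le\widetilde{\mathcal T}U+2\eta\le U+3\eta.$$
By (10), $\sigma_{V^*}\le\sigma_U+1$. As $H\ge2$, this implies $u\le2u_U$. Thus $\tilde r-3\eta\ge r-19\eta u_U$, and
$$U\ge\Phi^\nu(r-19\eta u_U+\gamma PU).$$
Apply Lemma 1 to $\Phi^\nu$, with $f=U$, $\theta=19\eta$ and the unperturbed reward $r$. It gives
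$$V^\nu\le U+513\eta H\le V^*+731\eta H\le V^*+\varepsilon_j/4.\qquad∎$$

### D.2 Proof of Theorem 2

*Cost.* Write $\lesssim$ for inequality up to logarithmic factors, and let $R_j=H^2+H^3/\varepsilon_j^2$. The definition of $b$ gives $\varepsilon_b^2\le4H+\varepsilon_j^2$.

The $i$-th grid of $g_l$ has $\lesssim KH^2\varepsilon_i^2/(2^l\varepsilon_j^2)\lesssim KR_j2^{-l}$ points. Evaluating $g_l$ at one state, for all actions, therefore costs $\lesssim AKR_j2^{-l}$. The same holds for $\bar g_l$, which uses only $g_l,\dots,g_\ell$.

Taking $l=\ell$ shows that evaluating $V_{j+1}$ costs $\lesssim AKR_j/H$. Thus each $V_i$ can be evaluated at cost
$$c_i\lesssim AK(H+H^2/\varepsilon_i^2).$$
This evaluation reads stored values and does not recurse into earlier stages, so the hidden factors do not accumulate. Building the $i$-th grid of $g_l$ costs
$$\lesssim\frac{KH^2\varepsilon_i^2}{\varepsilon_j^2}\cdot AK\Big(H+\frac{H^2}{\varepsilon_i^2}\Big)\lesssim AK^2HR_j.$$

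In Step 3, level $l$ uses $T/2^l$ grids of $\lesssim K4^l$ points each. It therefore has $\lesssim KH2^l$ points, and all levels together have $\lesssim KH^2$. The value stored at a point of level $l$ is computed as follows.

- Evaluate $\bar g_l$, $\bar g_{l+1}$ and $V_j$ once, at cost $\lesssim AKR_j2^{-l}$.
- Evaluate each earlier grid of Step 3 in this stage once, at total cost $\lesssim AKH^2$.
- Run the recursions for $W^l$ and $W^{l+1}$ at that point, at cost $\lesssim AH$.

So level $l$ costs
$$\lesssim KH2^l\big(AKR_j2^{-l}+AKH^2\big)\lesssim AK^2(HR_j+H^4).$$
Step 4 costs no more than one grid of level 0. Since $\varepsilon\le1$ and $\varepsilon_j\ge\varepsilon/2$, we have $R_j=O(H^3/\varepsilon^2)$. Summing over levels and stages gives all the stated bounds on cost and storage.

*Accuracy.* Define a *repaired run* that uses the same random states. Whenever it builds a grid estimate $\widehat P_tf$, it replaces the value by $Pf(x,a)$ at each $(x,a)$ where (2) fails. Later functions are formed from the repaired estimates.

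Theorem 1 uses no property of the estimates other than (2). By induction from $\|V_0-V^*\|\le H$, the outputs $\bar V,\bar\nu$ of the repaired run always satisfy
$$\|\bar V-V^*\|\le\varepsilon/2,\qquad V^{\bar\nu}\le V^*+\varepsilon/4.$$

Let $B_e$ be the set of states at which the $e$-th estimate was repaired for some action, and let $B=\bigcup_eB_e$. Lemma 4, applied conditionally on the earlier draws, gives $\Pr(x\in B_e)\le3Ae^{-\iota}$ for each fixed $x$. The same bound holds for any state drawn later, by independence, and for $\mathbb E\,\mu(B_e)$.

Let $N$ be the total number of states drawn. It is deterministic and bounds the number of grids. By a union bound and Markov's inequality, the following three statements hold except with probability $3Ae^{-\iota}(N^2+N+4NKH^2/\varepsilon)$.

1. No drawn state belongs to $B_e$ for an earlier grid $e$.
2. $x_0\notin B$.
3. $\mu(B)\le\varepsilon/(4KH^2)$.

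Since $N\le\iota\,(KH/\varepsilon)^{O(1)}$, the failure probability is at most $\delta$ when $C$ is large enough.

The value stored at a state $z$ depends on the earlier estimates only through their values at $(z,\cdot)$. By statement 1 and induction over the grids, the two runs store the same values. Their outputs therefore agree outside $B$, and statement 2 gives the claim for $\widehat V(x_0)$.

Finally, let $\Delta=\sup_{x\notin B}|V^{\widehat\nu}(x)-V^{\bar\nu}(x)|$. The two strategies agree outside $B$, and any transition enters $B$ with probability at most $K\mu(B)$. Hence $\Delta\le\gamma(\Delta+2HK\mu(B))$. By statement 3, $\Delta\le\varepsilon/2$, which gives the claim for $\widehat\nu$. ∎

### D.3 Proof of Theorem 3

Let $\kappa$ be the largest power of two with $6\kappa\le K$. Set
$$m=\lfloor A/2\rfloor-1,\qquad c=9\varepsilon\le1,\qquad\beta=9c/H\le1/2,$$
and let $n$ be a large integer. The maximizer has actions $0,\dots,m$ and the minimizer has actions $0,1$.

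*The games.* The state space has three parts. Each has $\mu$-mass $1/3$, spread uniformly.

- **Terminal states** $(h,v,s)\in[n]\times[\kappa]\times\{\pm1\}$. The reward is $s$, and the next state is a uniform terminal state of the same sign. The value is $sH$.
- **Tree states**, the internal nodes of a complete binary tree with $\kappa$ leaves and root $x_0$. The reward is 0. The game moves to the left child if $a_1=0$, and to the right child otherwise. Moving to leaf $i$ means moving to a uniform state of $X_i$.
- **Clusters** $X_1,\dots,X_\kappa$, of $n$ states each.

At $x\in X_i$ the outcomes are as follows.

| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | reward $-c$, move uniformly in $X_i$ | reward $-c$, move uniformly in $X_i$ |
| $a_1=a\in[m]$ | reward $+c$, move uniformly in $X_i$ | reward $0$, play lottery $(x,a)$ |

A lottery consists of $n$ blocks, with positions $v_h\in[\kappa]$ and signs $s_h$. It moves to $(h,v_h,s_h)$ for a uniform $h\in[n]$. All densities are at most $6\kappa\le K$. Only the lotteries are unknown, and a query to a lottery can be answered by one probe.

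*The distributions.* Each cluster state $x$ independently receives a type $\omega_x\in\{\pm1\}$ and a uniform marked action $a_x\in[m]$. Given these, all signs are independent. In lottery $(x,a)$ they have mean $\beta$ if $\omega_x=1$ and $a=a_x$, and mean $-\beta$ otherwise. Positions are independent and uniform.

Under $\mathbb P_0$, all types have mean 0. Under $\mathbb P_i$, for $i\in[\kappa]$, the types in $X_i$ have mean $1/H$ and the others have mean 0.

By Hoeffding's inequality, for $n$ large the following event has probability at least $7/8$ under each law. Every cluster average $\bar\omega_i$ of the types is within $1/(4H)$ of its mean, and the average sign of every lottery is within $\beta/2$ of its conditional mean.

*The value.* On this event let $w_i=cH\bar\omega_i$, so that $|w_i|\le5c/4$. We claim that
$$V^*(x)=c\,\omega_x+\gamma w_i\qquad(x\in X_i).$$
This function has average $w_i$ on $X_i$. In the matrix it induces at $x$, the entries without a lottery equal $\pm c+\gamma w_i$, and have absolute value at most $9c/4$. The lottery entries have absolute value at least $\gamma H\beta/2\ge9c/4$. They are positive exactly when $\omega_x=1$ and $a=a_x$.

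If $\omega_x=1$, then $(a_x,0)$ is a saddle point with value $c+\gamma w_i$. If $\omega_x=-1$, then $(0,1)$ is a saddle point with value $-c+\gamma w_i$. This verifies (1) and proves the claim. Neither saddle point plays a lottery.

Consequently $V^*(x_0)=\gamma^D\max_iw_i$, where $D=\log_2\kappa$ and $\gamma^D\ge1-D/H\ge1/2$. This value is at most $\gamma^Dc/4$ under $\mathbb P_0$ and at least $3\gamma^Dc/4$ under $\mathbb P_i$. The gap exceeds $2\varepsilon$.

A solving algorithm thus yields a test between $\mathbb P_0$ and $\mathbb P_i$ that is correct with probability at least $5/8$ under each. From now on, these symbols denote the laws of its transcript $\tau$, including its random seed. Pinsker's inequality gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge1/8\qquad(i\in[\kappa]).\tag{11}$$

*Information about a cluster.* Suppose the algorithm makes at most $q$ probes. We bound the divergences for a fixed seed, and the bound then averages over seeds.

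Let $L_x^\pm(\tau)$ be the probability, given $\omega_x=\pm1$, that the lotteries of $x$ are consistent with the answers in $\tau$. The probability of a transcript factorizes over states. Hence
$$\frac{\mathbb P_i(\tau)}{\mathbb P_0(\tau)}=\prod_{x\in X_i}\Big(1+\frac{M_x}{H}\Big),\qquad M_x=\frac{L_x^+-L_x^-}{L_x^++L_x^-}=\mathbb E_0[\omega_x\mid\tau].$$
We have $\mathbb E_0M_x=0$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le H^{-2}\sum_{x\in X_i}\mathbb E_0M_x^2.\tag{12}$$

*Information about a state.* Fix $x$. Under $\mathbb P_0$, let $\pi^\pm$ be the law of $\tau$ given $\omega_x=\pm1$. Let $\pi^a$ be its law given $\omega_x=1$ and $a_x=a$, so that $\pi^+=\frac1m\sum_a\pi^a$. Then
$$\mathbb E_0M_x^2=\frac12\sum_\tau\frac{(\pi^+-\pi^-)^2}{\pi^++\pi^-}\le\sum_\tau\big(\sqrt{\pi^+}-\sqrt{\pi^-}\big)^2\le\mathrm{KL}(\pi^-\|\pi^+)\le\frac1m\sum_a\mathrm{KL}(\pi^-\|\pi^a).$$
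The last two steps use the Hellinger lower bound on KL and convexity.

Under $\pi^-$ and $\pi^a$, the conditional law of each answer is the same, except for the sign revealed by a hit in lottery $(x,a)$. Let $N_x$ count the hits in all lotteries of $x$. The chain rule and (6) give
$$\mathbb E_0M_x^2\le\frac{4\beta^2}{m}\,\mathbb E_0[N_x\mid\omega_x=-1]\le\frac{8\beta^2}{m}\,\mathbb E_0N_x.\tag{13}$$

*Conclusion.* Lemma 5 gives $\sum_x\mathbb E_0N_x\le4q/\kappa$. Summing (11) over $i$ and using (12) and (13),
$$\frac\kappa8\le\frac{32\beta^2q}{m\kappa H^2},\qquad\text{so}\qquad q\ge\frac{m\kappa^2H^4}{256\cdot81^2\,\varepsilon^2}.$$
Since $m\ge A/5$ and $\kappa>K/12$, this is the first claim.

A simulator call on a lottery reveals one uniformly chosen block, whose index can be drawn from the seed. It produces at most one new hit. All other transitions are known. The argument is then unchanged, except that $\sum_x\mathbb E_0N_x\le q$ replaces Lemma 5. This gives the second claim. ∎

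### D.4 Proof of Theorem 4

Keep $\kappa$, $\beta$ and the tree, and let $L=\lceil H\rceil$. Make each cluster a single state $x_i$, and take terminal states $[n]\times[\kappa L]\times\{\pm1\}$. At $x_i$, each action $a\in[A]$ has reward 0. It stays at $x_i$ with probability $1-1/L$. Otherwise it plays a lottery $(i,a)$ with positions in $[\kappa L]$. All densities are again at most $6\kappa$.

If $\bar s_{i,a}$ is the average sign of that lottery, then
$$V^*(x_i)=\frac{\gamma H}{L/H+\gamma}\max_a\bar s_{i,a},$$
and the prefactor is at least $H/4$.

Under $\mathbb P_0$, all signs have mean $-\beta$. Under $\mathbb P_{i,a}$, the signs of lottery $(i,a)$ have mean $\beta$ instead. For large $n$, with probability at least $7/8$, the value $V^*(x_0)$ is at most $-H\beta/16$ in the first case and at least $H\beta/16$ in the second.

Since $H\beta/16>\varepsilon$, we get $\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,a})\ge1/8$ as in (11). Summing over $(i,a)$ and using the chain rule, (6) and Lemma 5,
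$$\frac{A\kappa}8\le4\beta^2\cdot\frac{4q}{\kappa L}.$$
Thus $q\ge A\kappa^2L/(128\beta^2)=\Omega(AK^2H^3/\varepsilon^2)$. ∎

## Appendix E. Longer Comparison with Previous Works

The closest works are those of Rust [3] and of Belomestny, Schoenmakers and Zorina [4]. Our normalized grid estimate is Rust's. Both papers treat one player and assume Lipschitz densities, and [4] also covers continuous actions, which we do not. Related sampling schemes are used for optimal stopping [10] and for online planning [14]. Treating games and MDPs through a common nonexpansive aggregator goes back to [15].

Several ingredients of CLIMB are known.

- Solving for a correction on a coarse grid is the two-grid method for integral equations [16].
- Telescoping across accuracies is multilevel Monte Carlo [17, 18].
- Recentering at a reference value, and certifying a policy by monotone iterates, appear in [19]. Limiting the movement of each iterate is due to [20].
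- Refreshing differences on nested time scales resembles nested variance reduction [21].
- The clipping of Step 2 is in the spirit of Lepski's method [22].
- Lemma 1 is a form of the total variance argument of [7], adapted to general aggregators.

The new step in the upper bound is to tie the accuracy of a level to the time scale on which it is resampled. Clipping makes consecutive levels uniformly close, and Lemma 1 absorbs the resulting bias. Every level then fits within the same budget.

The testing problem in Theorem 3 is related to estimating the fraction of biased coins in a population, studied by Lee and Valiant [23]. Our construction embeds such a population in a game. Each coin determines the value of a state but is never tossed in equilibrium, so a change of order $1/H$ in the population accumulates over the whole horizon.
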